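# Variable-Length Lossy Compression with Overflow and Excess Distortion: Refined Limits for Split Distortion Measures and at the Extreme Distortion Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length lossy coding of a finite-alphabet memoryless source with excess distortion probability $\epsilon$ and overflow probability $\delta$, where $0<\epsilon+\delta<1$. Every source letter is assumed to have a zero-distortion reproduction. For finite distortion measures at interior distortion levels, the optimal length is known up to $O(1)$ bits. We show that random coding is optimal up to $o(1)$ bits, before rounding, in two other situations.

The first is that of a *split* distortion measure, in which one source letter is the disjoint union of two others. This holds at every distortion level, although positive levels require some infinite distortion values. The second is that of levels $D_{\max}-s/\sqrt n$, including $D_{\max}$ itself, under uniqueness and nondegeneracy conditions. There the third-order term is $\frac14\log n$. We evaluate the constant term for the binary erasure source and, in the second situation, for non-lattice sources. We also show that the third-order term at zero distortion is always $0$ or $-\frac12\log n$, and decide which. The constant term for a finite distortion measure at a fixed interior level is not determined here.

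## I. Introduction

Finite-blocklength source coding asks how many bits are needed to describe $n$ source symbols. In lossless coding under an overflow constraint, the answer is known exactly: one assigns binary strings of increasing length to source sequences of decreasing probability [2]. In lossy coding the distortion balls overlap, and no such rule is available.

Saito, Yagi and Matsushima [1] studied the following problem.

**Definition 1.** Let $f_n:\mathcal X^n\to\{0,1\}^\star$ be a possibly stochastic encoder, $g_n:\{0,1\}^\star\to\mathcal Y^n$ a decoder, and $\ell(\cdot)$ the length of a string. The pair is an $(n,D,R,\epsilon,\delta)$ code if
$$\Pr\{d_n(X^n,g_n(f_n(X^n)))>nD\}\le\epsilon,\qquad \Pr\{\ell(f_n(X^n))>nR\}\le\delta .$$
The infimum of such $R$ is $R^*(n,D,\epsilon,\delta)$. For deterministic encoders it is $\tilde R(n,D,\epsilon,\delta)$.

They gave one-shot bounds on these rates. For memoryless sources and $D_{\min}<D<D_{\max}$, they expanded $nR^*$ with remainder $O(\log n)$. Combined with a recent theorem of Tan [5], their result sharpens to
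$$nR^*=nR(D)+\sqrt{nV(D)}\,Q^{-1}(\epsilon+\delta)+\tfrac12\log n+O(1) \tag{1}$$
for finite alphabets and finite distortion measures. Here $R(D)$ and $V(D)$ are the rate-distortion and rate-dispersion functions in bits, and $Q$ is the Gaussian tail function. This leaves the following question.

(♣) *For which discrete sources can the error $O(1)$ be reduced to $o(1)$, and what replaces (1) at $D_{\min}$ and $D_{\max}$?*

### A. Contributions

The asymptotic results concern finite-alphabet memoryless sources with $\min_y d(x,y)=0$ for every $x$, and $0<\epsilon+\delta<1$.

The first contribution is a converse that matches random coding up to $o(1)$ bits for split distortion measures (Theorem 2). It needs no lattice condition and no uniqueness of the optimal test channel. If the balls of a codebook have total measure $\Lambda$ in a type class, the union bound leaves a fraction $1-\Lambda$ uncovered. We improve this to $e^{-\Lambda}-o(1)$. As an application we obtain the constant term for the binary erasure source (Corollary 1).

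The second contribution is the third-order term at $D=0$ for every such source and every distortion measure (Theorem 3).

The third contribution concerns $D=D_{\max}-s/\sqrt n$, under the conditions of Section V-C (Theorem 4). Random coding is again optimal up to $o(1)$ bits, and the third-order term is $\frac14\log n$. In the non-lattice case the constant has a closed form.

### B. Related Works

The second-order expansion for fixed-length codes is due to Ingber and Kochman [4] and Kostina and Verdú [3]. The closest work is [5]. Our results differ from it in two respects:

1. we treat the two endpoints and infinite distortion values, which [5] excludes;
2. Theorems 2 and 4 have error $o(1)$ in place of $O(1)$.

At zero distortion, the first-order limit goes back to Körner [7], and the lossless case of Theorem 3 to Strassen [6] and to [2]. The change of measure in our proof of Theorem 3 is that of [3], [5]. Its dichotomy resembles the one between singular and nonsingular channels [9]. Binary erasure quantization was studied by Martinian and Yedidia [8].

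Partial coverings by spherical caps were studied by Erdős, Few and Rogers [10]. Hoehner and Kur [11] used a correlation inequality to prove that random antipodal caps are asymptotically optimal in a certain range; see also Mulgund's comparison theorem for Gaussian maxima [12]. Euler's constant arises from random coding in the same way for the Gaussian channel [13].

Our converse for split measures combines dependent random choice [14] with orthant dependence in the spirit of Lehmann [15]. Near $D_{\max}$ we use Harris's inequality [16].

### C. Organization of the Paper

Section II reduces the one-shot problem to a covering problem. Section III states the coding theorem for split measures, and Section IV proves its converse. Section V treats the extreme distortion levels, with proofs in the appendices. Section VI concludes. Throughout, $\log$ has base 2 and $\ln$ has base $e$.

## II. One-Shot Coding Theorem

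### A. Problem Formulation

Let $\mathcal X,\mathcal Y$ be finite, let $d:\mathcal X\times\mathcal Y\to[0,\infty]$, and take $n=1$. We say that $y$ *covers* $x$ if $d(x,y)\le D$. Put $\theta=\epsilon+\delta$. Let $M^*$ be the least size of a nonempty codebook $\mathcal C\subset\mathcal Y$ that leaves $X$ uncovered with probability at most $\theta$.

The quantity $G^\delta_{D,\epsilon}(X)$ of [1] is the minimum of $\log|\mathcal W|$ over channels $P_{Y|X}$ and sets $\mathcal W$ such that $\Pr\{d(X,Y)>D\}\le\epsilon$ and $\Pr\{Y\in\mathcal W\}\ge1-\delta$.

### B. One-Shot Coding Theorem for Stochastic and Deterministic Codes

**Theorem 1.** Let $\epsilon,\delta\in[0,1)$ and $\Pr\{\min_yd(X,y)>D\}\le\epsilon$. Then $G^\delta_{D,\epsilon}(X)=\log M^*$ and
$$R^*=\lfloor\log M^*\rfloor\le\tilde R\le\lfloor\log(M^*+1)\rfloor. \tag{2}$$

*Proof.* Every admissible $\mathcal W$ leaves probability at most $\theta$ uncovered, so $G^\delta_{D,\epsilon}(X)\ge\log M^*$. The same holds for the reproductions of the $2^{\lfloor R\rfloor+1}-1$ strings of length at most $R$ in a code of rate $R$. Hence $R\ge\lfloor\log M^*\rfloor$.

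Conversely, give the first $M^*$ strings to an optimal codebook; the $i$-th string has length $\lfloor\log i\rfloor$. List the uncovered symbols, beginning with those that no $y$ covers. Map the longest initial segment of probability at most $\epsilon$ to the first string. If symbols remain, let $x'$ be the next one.

A stochastic encoder also maps $x'$ to the first string, with the probability that makes the abandoned mass exactly $\epsilon$. The remaining uncovered mass is at most $\delta$, and is reproduced within distortion $D$ by later strings. This proves both equalities. A deterministic encoder instead gives string $M^*+1$ to a reproduction of $x'$. The symbols after $x'$ have probability at most $\delta$. ∎

**Remark 1.** This reduction is elementary, and $R^*=\lfloor G^\delta_{D,\epsilon}(X)\rfloor$ also follows from [1, Theorem 1] and integrality. We avoid the greedy ordering used in [1], because its first balls need not cover the largest probability. An example is the uniform law on six points with balls $\{1,2,3\}$, $\{4,5,6\}$ and $\{1,2,4,5\}$.

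## III. Coding Theorem for Blocklength $n$

### A. Problem Formulation

From now on we impose the following conditions.

- (i) The source is i.i.d., with a law $P$ of full support on $\mathcal X$.
- (ii) $d_n(x^n,y^n)=\sum_id(x_i,y_i)$, and $\min_yd(x,y)=0$ for every $x$.
- (iii) $\theta=\epsilon+\delta\in(0,1)$.

Now $y^n$ covers $x^n$ if $d_n(x^n,y^n)\le nD$, and $M^*$ refers to blocklength $n$. By (2), $nR^*=\lfloor\log M^*\rfloor$. Also $n\tilde R=\lfloor\log M^*+o(1)\rfloor$ whenever $M^*\to\infty$. It therefore suffices to estimate $M^*$.

We write $\tau$ for the type of $X^n$ and $\|\cdot\|$ for the maximum norm. Positive constants $c,C$ may change between occurrences. Information quantities are henceforth in nats.

### B. A Quantity Based on Random Coding

For real $M\ge0$, define
$$F_n(M)=\min_{\nu}E\exp\bigl(-\nu\{y^n:y^n\text{ covers }X^n\}\bigr),\qquad M_{\rm rc}=\min\{M:F_n(M)\le\theta\},$$
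where $\nu$ ranges over measures of mass $M$ on $\mathcal Y^n$. The objective is convex in $\nu$, so $\nu$ may be taken permutation invariant. Thus $F_n(M)$ is the value of a convex program with one variable per reproduction type.

For a codebook $\mathcal C$, define
$$\Lambda(\tau)=\sum_{y^n\in\mathcal C}\Pr\{y^n\text{ covers }X^n\mid\tau\},\qquad \mathsf e(\tau)=\Pr\{X^n\text{ is uncovered}\mid\tau\}.$$
Averaging the counting measure of $\mathcal C$ over coordinate permutations gives
$$F_n(a|\mathcal C|)\le Ee^{-a\Lambda(\tau)}\qquad(a>0). \tag{3}$$

The function $F_n$ is convex and nonincreasing. Let $0<\eta<1$ and $0<M\le M'$. Interpolating with weight $\eta M/M'$ on $M'$ shows that
$$F_n(M)\le\theta+r,\quad F_n(M')\le\theta-r',\quad 0\le r\le\frac{\eta r'M}{M'}\quad\Longrightarrow\quad M_{\rm rc}\le(1+\eta)M. \tag{4}$$

### C. Coding Theorem for Split Distortion Measures

**Definition 2.** Put $\bar d=d$ if $D>0$. If $D=0$, obtain $\bar d$ by replacing every positive value of $d$ with $\infty$. The measure $d$ is *split at level $D$* if there are source letters $x_0,x_1,x_*$ such that, for all $y$,
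$$\min\{\bar d(x_0,y),\bar d(x_1,y)\}=\bar d(x_*,y),\qquad \max\{\bar d(x_0,y),\bar d(x_1,y)\}=\infty .$$

Let $N(x)=\{y:d(x,y)=0\}$. At $D=0$, the definition says that $N(x_*)$ is the disjoint union of $N(x_0)$ and $N(x_1)$. In that case $d$ may be finite.

The achievability result is the usual random coding bound [3].

**Lemma 1.** $M^*\le\lceil M_{\rm rc}\rceil$.

*Proof.* Draw $\lceil M_{\rm rc}\rceil$ independent words from the normalized minimizing measure, and use $1-t\le e^{-t}$. ∎

The converse result is as follows.

**Lemma 2.** If $d$ is split at a fixed level $D\ge0$, then $M^*\to\infty$ and $M_{\rm rc}\le(1+o(1))M^*$.

*Proof.* See Section IV. ∎

The two lemmas and Theorem 1 give the main result.

**Theorem 2.** Assume (i)–(iii), and let $d$ be split at a fixed level $D\ge0$. Then $M^*/M_{\rm rc}\to1$. Hence each of $nR^*(n,D,\epsilon,\delta)$ and $n\tilde R(n,D,\epsilon,\delta)$ equals
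$$\lfloor\log M_{\rm rc}+o(1)\rfloor .$$

**Remark 2.** Some condition on $d$ is necessary. For fair bits with Hamming distortion and $D=0$, we have $M^*=\lceil(1-\theta)2^n\rceil$, while $M_{\rm rc}=2^n\ln(1/\theta)$.

## IV. Proof of the Converse Result

### A. Outline of the Argument

Let $\mathcal A=\{y:\bar d(x_1,y)<\infty\}$. Changing a source letter from $x_*$ to $x_1$ removes exactly those covering words whose letter at that position is outside $\mathcal A$. Changing it to $x_0$ removes the others.

We generate a source word by many changes of the first kind, followed by a few of the second. A set of codewords that rarely lie in $\mathcal A$ together is unlikely to survive the first stage. The survivors are therefore nearly positively dependent, to all orders. Consequently, the second stage is essentially at least as likely to remove them all as it would be under independence.

### B. A Covering Inequality

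**Lemma 3.** For every $\alpha\in(0,1/2)$ and $\omega\in(0,1)$ there are positive integers $k,l$ with the following property. Let $A_1,\dots,A_m$ be any events with probabilities $\alpha_i\in[\alpha,1-\alpha]$. Draw $k+l$ independent points. Say that $i$ *survives* if the first $k$ points lie in $A_i$ and the last $l$ lie outside it. Then
$$\Pr\{\text{no index survives}\}\ge e^{-L}-\omega,\qquad L=\sum_i\alpha_i^k(1-\alpha_i)^l .$$

*Proof.* Fix $\xi\in(0,1)$. Let $\mathcal S$ be the set of indices whose events contain the first $k$ points. Call a set $I$ of indices *deficient* if $\Pr(\bigcap_{i\in I}A_i)<(1-\xi)\prod_{i\in I}\alpha_i$. The probability that $\mathcal S$ contains a deficient set is at most
$$(1-\xi)^k\sum_I\prod_{i\in I}\alpha_i^k\le(1-\xi)^k\exp(L\alpha^{-l}).$$

Suppose that $\mathcal S$ contains no deficient set. Expanding the product shows that, for a fresh point and any $r_i,s_i\ge0$,
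$$E\prod_{i\in\mathcal S}(r_i+s_i1_{A_i})\ge(1-\xi)\prod_{i\in\mathcal S}(r_i+s_i\alpha_i). \tag{5}$$
For $0\le j\le l$, put
$$\Phi_j=\prod_{i\in\mathcal S}\Bigl(1-(1-\alpha_i)^{l-j}\,1\{\text{points }k+1,\dots,k+j\text{ miss }A_i\}\Bigr).$$
By (5), the conditional mean of $\Phi_j$ given the earlier points is at least $(1-\xi)\Phi_{j-1}$. Moreover, $\Phi_l$ is the indicator that no index survives.

Apply $1-t\ge e^{-t/(1-t)}$ to the factors of $\Phi_0$, and then Jensen's inequality. This gives
$$\Pr\{\text{no index survives}\}\ge(1-\xi)^l\exp\Bigl(-\frac{L}{1-(1-\alpha)^l}\Bigr)-(1-\xi)^k\exp(L\alpha^{-l}).$$
The claim is trivial unless $L\le\ln(1/\omega)$. In that range, choose $l$ large, then $\xi$ small, and finally $k$ large. ∎

### C. Proof of Lemma 2

The case $D=0$ is the same covering problem as $\bar d$ at level 1. We may therefore assume $D>0$.

The rate-distortion theorem and its strong converse [17] give
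$$\ln M^*=nR(D)+o(n),\qquad F_n(e^{n(R(D)+a)})\to0\quad(a>0). \tag{6}$$
Infinite distortion values only restrict the support of the joint types in their proofs. Since $x_0$ and $x_1$ have no common reproduction of finite distortion, $R(D)>0$. Thus $M^*\to\infty$. Let $\mathcal C$ be an optimal codebook.

*Step 1: covering words are balanced.* Let $\pi$ be a joint law attaining $R(D)$. We claim that $0<\pi(\mathcal A|x_*)<1$.

Choose $y$ with $\pi(x_1,y)>0$. Then $y\in\mathcal A$ and $d(x_*,y)<\infty$. If $\pi(x_*,y)=0$, move mass $t$ to $(x_*,y)$ from another entry of the same row. The mutual information changes by $t\ln t+O(t)$, and the distortion by $O(t)$. This is impossible, because the convex function $R$ has finite slope at $D>0$. Hence $\pi(\mathcal A|x_*)>0$. The same argument with $x_0$ gives the other inequality.

By compactness, there are $\alpha,\rho,c>0$ such that the mutual information satisfies $I(\pi)\ge R(D)+3c$ whenever
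$$E_\pi d\le D,\qquad\|\pi_X-P\|\le2\rho,\qquad\pi(\mathcal A|x_*)\notin[\alpha,1-\alpha].$$
We take $4\rho<\min_xP(x)$. Call a covering word *balanced* if a fraction in $[\alpha,1-\alpha]$ of its letters at the $x_*$-positions lie in $\mathcal A$.

Given $\tau$, a fixed word has joint type $\pi$ with $X^n$ with probability at most $(n+1)^{|\mathcal X|}e^{-nI(\pi)}$. By (6), uniformly for $\|\tau-P\|\le2\rho$,
$$E[\text{number of unbalanced covering words}\mid\tau]\le e^{-cn}. \tag{7}$$

*Step 2: one type class.* Fix $\omega$, and take $k,l$ from Lemma 3. For $\|\tau-P\|\le\rho$, obtain the type $\tau^-$ by turning $k$ letters $x_1$ and $l$ letters $x_0$ into $x_*$.

Draw a uniform word of type $\tau^-$, and sample $k+l$ of its $x_*$-positions without replacement. Change the first $k$ to $x_1$ and the rest to $x_0$. The new word is uniform of type $\tau$. A codeword covers it exactly when it covers the old word, lies in $\mathcal A$ at the first $k$ sampled positions, and lies outside $\mathcal A$ at the last $l$.

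Condition on the old word, and apply Lemma 3 to its balanced covering words. Sampling with replacement changes the probability of no survivor by $O(1/n)$. It changes each survival probability by a factor $1+O(1/n)$. Jensen's inequality and (7) give $\mathsf e(\tau)\ge e^{-\Lambda(\tau)}-\omega-O(1/n)$. Since $\omega$ is arbitrary,
$$\mathsf e(\tau)\ge e^{-\Lambda(\tau)}-o(1)\qquad\text{uniformly for }\|\tau-P\|\le\rho. \tag{8}$$

*Step 3: averaging over types.* Fix $\eta\in(0,1)$ and $\Lambda_0>1$. Use $\mathsf e\ge1-\Lambda$ for small $\Lambda$, and (8) otherwise. For large $n$, this gives $\mathsf e\ge e^{-(1+\eta)\Lambda}$ whenever $\|\tau-P\|\le\rho$ and $\Lambda\le\Lambda_0$. Put
$$\mathcal H=\{\tau:\|\tau-P\|\le\rho,\ \alpha/2\le\Lambda(\tau)\le1\}.$$
Since $E\,\mathsf e(\tau)\le\theta$, we obtain
$$E\bigl[e^{-(1+2\eta)\Lambda};\ \|\tau-P\|\le\rho,\ \Lambda\le\Lambda_0\bigr]\le\theta-c_\eta\Pr(\mathcal H), \tag{9}$$
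where $c_\eta>0$ does not depend on $\Lambda_0$.

We next bound the contribution of the other types. Those with $\|\tau-P\|>\rho/2$ or $\Lambda>n$ contribute at most $e^{-cn}$. Let $\tau^+$ be obtained from $\tau$ by changing one $x_*$ to $x_1$. A balanced covering word survives this change with probability in $[\alpha,1-\alpha]$. By (7),
$$\frac\alpha2\le\frac{\Lambda(\tau^+)}{\Lambda(\tau)}\le1-\frac\alpha2\qquad\text{if }\Lambda(\tau)>1,\ \|\tau-P\|\le\rho .$$

Start from a type with $\|\tau-P\|\le\rho/2$ and $\Lambda_0<\Lambda(\tau)\le n$, and repeat the change. After some $j=O(\ln n)$ steps we first reach a type $\tau'\in\mathcal H$. The pair $(\tau',j)$ determines $\tau$. Furthermore, $\Pr(\tau)\le C^j\Pr(\tau')$ and $\Lambda(\tau)\ge(1-\alpha/2)^{1-j}$. These types therefore contribute at most
$$\Pr(\mathcal H)\sum_{j\ge1}C^j\exp\bigl(-\max\{\Lambda_0,(1-\alpha/2)^{1-j}\}\bigr).$$
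For large $\Lambda_0$ the sum is less than $c_\eta$. With (3) and (9), this proves
$$F_n((1+2\eta)M^*)\le\theta+e^{-cn}.$$

Finally, apply (4) with $M'=e^{n(R(D)+c/3)}$ and $r'=\theta/2$, as (6) permits. We get $M_{\rm rc}\le(1+\eta)(1+2\eta)M^*$ for large $n$. Let $\eta\downarrow0$. ∎

## V. Asymptotics at the Extreme Distortion Levels

Put $u=Q^{-1}(\theta)$, and let $\phi$ be the standard Gaussian density. Let $Z$ be independent of the source, with $\Pr\{Z\le z\}=\exp(-e^{-z})$. Its mean is Euler's constant $\gamma$. A random variable is *non-lattice* if it is not supported on any set $a+h\mathbb Z$.

We use two facts from [18, Ch. XVI]. Let $S$ be a sum of $n$ bounded i.i.d. variables with variance $\varsigma^2>0$ and third central moment $\mu_3$. Put
$$a(S)=ES+\varsigma u\sqrt n+\frac{\mu_3}{6\varsigma^2}(u^2-1).$$
The Berry–Esseen theorem gives, uniformly in $w$,
$$\Pr\{S>a(S)+w\}=Q\Bigl(u+\frac{w}{\varsigma\sqrt n}\Bigr)+O(n^{-1/2}). \tag{10}$$
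For non-lattice summands and bounded $w$, Esseen's expansion gives
$$\Pr\{S>a(S)+w\}=\theta-\frac{\phi(u)w}{\varsigma\sqrt n}+o(n^{-1/2}). \tag{11}$$
For binomial $S$, (11) holds when $a(S)+w$ is a half-integer. By (10) and dominated convergence, (11) may be averaged over an independent integrable shift.

### A. Zero Distortion

At $D=0$ the rate-distortion function is
$$R(0)=\min_{P_Y}E[-\ln P_Y(N(X))].$$
By strict convexity, $\jmath(x)=-\ln P_Y(N(x))$ is the same for all minimizers. Put $V=\operatorname{Var}\jmath(X)$.

Call $y$ *flat* if $\jmath$ is constant on $\{x:y\in N(x)\}$. Call the problem *singular* if $V>0$ and some minimizer is supported on flat letters.

**Theorem 3.** Under (i)–(iii), at $D=0$,
$$\ln M^*=nR(0)+\sqrt{nV}\,u+\begin{cases}-\frac12\ln n+O(1)&\text{in the singular case},\\[2pt] O(1)&\text{otherwise.}\end{cases}$$

*Proof.* See Appendix A. ∎

### B. Example: The Binary Erasure Source

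Let $\mathcal X=\{0,1,*\}$ and $\mathcal Y=\{0,1\}$, with $P(*)=p\in(0,1)$ and $P(0)=P(1)$. Let $d(0,1)=d(1,0)=1$, and let all other distortions be zero. This measure is split at level 0. Define
$$b_n=n(1-p)+\sqrt{np(1-p)}\,u+\frac{2p-1}{6}(u^2-1),\qquad\psi(m)=E\Bigl\lceil m+\frac{Z}{\ln2}\Bigr\rceil-\frac12 .$$

**Corollary 1.** For this source, at $D=0$ and under (iii), each of $nR^*$ and $n\tilde R$ equals $\lfloor\psi^{-1}(b_n)+o(1)\rfloor$. Moreover,
$$\Bigl|\psi^{-1}(b_n)-\Bigl(b_n-\frac{\gamma}{\ln2}\Bigr)\Bigr|<2\cdot10^{-6}.$$

*Proof.* Let $K$ be the number of unerased symbols. Given $K$, every word covers the source with probability $2^{-K}$. By Jensen's inequality the uniform measure is optimal in $F_n$, so
$$F_n(2^m)=E\exp(-2^{m-K})=\Pr\{K\ge\lceil m+Z/\ln2\rceil\}.$$
For bounded $m-b_n$, (11) shows that this equals
$$\theta-\frac{\phi(u)\,(\psi(m)-b_n)}{\sqrt{np(1-p)}}+o(n^{-1/2}).$$
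The function $\psi$ is continuous and strictly increasing, with $\psi(m+1)=\psi(m)+1$. Thus $\log M_{\rm rc}=\psi^{-1}(b_n)+o(1)$, and Theorem 2 applies.

The Fourier series of $\lceil t\rceil-t$ and the identity $Ee^{itZ}=\Gamma(1-it)$ give
$$\Bigl|\psi(m)-m-\frac\gamma{\ln2}\Bigr|\le\sum_{j\ge1}\frac{|\Gamma(1-2\pi ij/\ln2)|}{\pi j}<2\cdot10^{-6},$$
where we used $|\Gamma(1-it)|^2=\pi t/\sinh\pi t$. ∎

### C. Maximal Distortion

Let $d$ be finite, and put $D_{\max}=\min_yEd(X,y)$. We impose the following condition.

- (iv) The minimum is attained at a unique letter $y_0$, and $d_0(X)=d(X,y_0)$ has variance $\sigma^2>0$.

Put $g_y(x)=d_0(x)-d(x,y)$. Let $\lambda$ be the largest number such that $Ee^{\lambda g_y(X)}\le1$ for all $y$. By (ii) and (iv), $0<\lambda<\infty$. We also assume the following.

- (v) Exactly one letter $y_1\ne y_0$ satisfies $Ee^{\lambda g_{y_1}(X)}=1$.

For Hamming distortion, (iv) and (v) say that the most probable and second most probable letters are each unique. They hold for every biased binary source.

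Write $g=g_{y_1}$. Let $\mu>0$ and $v>0$ be the mean and variance of $g$ under the law $P(x)e^{\lambda g(x)}$. Under $P$, define
$$\chi=\operatorname{Var}e^{\lambda g(X)},\qquad\beta=\operatorname{Cov}\bigl(d_0(X),e^{\lambda g(X)}\bigr),\qquad m_3=E(d_0(X)-D_{\max})^3 .$$

**Theorem 4.** Assume (i)–(v), with $d$ finite. Let $D=D_{\max}-s/\sqrt n$ for a fixed real $s$ such that $\kappa=(s+\sigma u)/\mu>0$. Then $M^*/M_{\rm rc}\to1$, and
$$\ln M^*=\lambda(s+\sigma u)\sqrt n+\tfrac14\ln n+O(1). \tag{12}$$
If $d_0(X)$ and $g(X)$ are both non-lattice, the term $O(1)$ equals
$$\frac{\lambda m_3}{6\sigma^2}(u^2-1)+\frac{\kappa^2\chi}{2}-\frac{\kappa\beta u}{\sigma}+\frac12\ln(2\pi\lambda^2v\kappa)-\gamma+o(1). \tag{13}$$

*Proof.* See Appendix B. ∎

The case $s=0$ gives $D=D_{\max}$ for every $\epsilon+\delta\in(0,1/2)$. If $s+\sigma u<0$, the central limit theorem gives $M^*=1$ for large $n$.

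## VI. Concluding Remarks

Together with (1), our results show that the coefficient of $\log n$ is $-\frac12$ or $0$ at zero distortion and $\frac12$ in the interior. It is $\frac14$ at $D_{\max}$ under the conditions of Theorem 4. In the settings of Theorems 2 and 4, the optimal length is determined up to $o(1)$ before rounding.

The answer to (♣) is partial. For a finite distortion measure at a fixed level in $(0,D_{\max})$, neither converse applies, and we do not improve the remainder in (1).

## Appendix A: Proof of Theorem 3

Put $J=\sum_i\jmath(X_i)$ and $a_n=nR(0)+\sqrt{nV}u$. Discard reproduction letters that cover nothing. The optimality conditions for $P_Y$ give
$$w(y):=E\bigl[e^{\jmath(X)}1\{y\in N(X)\}\bigr]\le1,$$
with equality on the support of every minimizer. Let $P^y(x)=P(x)e^{\jmath(x)}1\{y\in N(x)\}/w(y)$. For every event $\mathcal E$,
$$\Pr\{y^n\text{ covers }X^n,\ \mathcal E\}=\Bigl(\prod_iw(y_i)\Bigr)E_{y^n}[e^{-J};\mathcal E], \tag{14}$$
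where $E_{y^n}$ refers to the law $\prod_iP^{y_i}$. Also, for a minimizer $P_Y$, a word drawn from $P_Y^n$ covers $X^n$ with conditional probability exactly $e^{-J}$.

If $V=0$, these facts give $(1-\theta)e^{nR(0)}\le M^*\le\lceil e^{nR(0)}\ln(1/\theta)\rceil$. Now let $V>0$, and let $B$ be a large constant.

*Achievability.* Put $m=a_n+B$. By (10), $F_n(e^m)\le\Pr\{J\ge m+Z\}\le\theta$. This suffices in the nonsingular case.

In the singular case, take a minimizer supported on flat letters. Let $\iota(y)$ be the value of $\jmath$ on the letters that $y$ covers. Since $\sum_yP_Y(y)P^y=P$, the variable $\iota(Y)$ has the law of $\jmath(X)$. Writing $\iota(y^n)=\sum_i\iota(y_i)$, choose
$$\nu(y^n)=P_Y^n(y^n)\,e^{\iota(y^n)}\,(m-\iota(y^n))^+ .$$
The words covering $X^n$ have mass $(m-J)^+$, and $Ee^{-(m-J)^+}\le\theta$ by (10). The total mass is $E[e^J(m-J)^+]$. This is $O(e^m/\sqrt n)$, since $J$ lies in any unit interval with probability $O(n^{-1/2})$. Lemma 1 completes the upper bound.

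*Converse.* For fixed $\rho>0$, the event $\mathcal E=\{J>a_n-B,\ \|\tau-P\|\le\rho\}$ has probability at least $\theta+n^{-1/2}$. Hence
$$M^*\max_{y^n}\Pr\{y^n\text{ covers }X^n,\ \mathcal E\}\ge n^{-1/2}.$$
By (14), the maximum is at most $e^{B-a_n}$. This proves the singular lower bound.

In the nonsingular case we show that the maximum is $O(e^{-a_n}/\sqrt n)$. There are three cases.

1. At least $\rho n$ letters of $y^n$ are not flat. Then $J$ has variance of order $n$ under $\prod_iP^{y_i}$. By the Berry–Esseen theorem for independent summands, every unit interval has probability $O(n^{-1/2})$. Sum over these intervals in (14).
2. At least $\rho n$ letters have $w(y)<1$. Then the product in (14) is exponentially small.
3. Otherwise, the type $q$ of $y^n$ satisfies $\|\sum_yq(y)P^y-P\|\ge2\rho$, provided $\rho$ is small. If this failed for arbitrarily small $\rho$, a limit $q$ would be supported on flat letters and satisfy $q(N(x))=e^{-\jmath(x)}$ for all $x$. It would be a minimizer, contrary to nonsingularity. Thus $\mathcal E$ has exponentially small probability under $\prod_iP^{y_i}$. ∎

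## Appendix B: Proof of Theorem 4

In this appendix $y$ denotes a reproduction word, with $i$-th letter $y(i)$. Define
$$t_n=\kappa\mu\sqrt n,\qquad T=\sum_id_0(X_i)-nD,\qquad G_y=\sum_ig_{y(i)}(X_i).$$
Then $y$ covers $X^n$ exactly when $G_y\ge T$. Also put
$$\zeta=\frac{\kappa}{\sqrt n}\sum_i\bigl(e^{\lambda g(X_i)}-1\bigr)-\frac{\kappa^2\chi}2,\qquad U=\lambda T-\zeta,\qquad A_n=\lambda\sqrt{2\pi v\kappa}\;n^{1/4}.$$
The variables $T,\zeta,U$ are functions of $\tau$.

Call $\tau$ *typical* if $\|\tau-P\|\le n^{-1/2}\ln n$. Then $\zeta=O(\ln n)$ and $\Pr(\tau)\ge e^{-C\ln^2n}$. Atypical types have total probability $o(1/n)$. A typical type is *low*, *central* or *high* according as $T-t_n$ lies below, in or above $[-\ln^2n,\ln^2n]$.

The *support* of a word is the set of positions where it differs from $y_0$. Letters other than $y_0,y_1$ are *extra*. A word is *regular* if it has at most $\ln^3n$ extra letters and its number $k$ of letters $y_1$ satisfies $|k-\kappa\sqrt n|\le n^{1/3}$. It is *standard* if it has no extra letters and $k=\lfloor\kappa\sqrt n\rfloor$.

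**Lemma 4.** Uniformly for $|t-t_n|\le\ln^2n$ and typical $\tau$, the following hold.

- (a) If $y$ is not regular, then $\Pr\{G_y\ge t\}\le e^{-\lambda t_n-c\ln^3n}$.
- (b) If $y$ is regular, then $\Pr\{G_y\ge t\mid\tau\}\le Ce^{\zeta-\lambda t}/A_n$.
- (c) If $y$ is standard, then $\Pr\{G_y\ge t\mid\tau\}\ge ce^{\zeta-\lambda t}/A_n$.

If $g(X)$ is non-lattice, the constants in (b) and (c) may be taken to be $1+o(1)$.

*Proof.* Let $\tilde E$ refer to the source law tilted by $e^{\lambda G_y}$. Then
$$\Pr\{G_y\ge t\}=E[e^{\lambda G_y}]\;\tilde E[e^{-\lambda G_y};G_y\ge t], \tag{15}$$
and $Ee^{\lambda G_y}\le1$, with equality if there are no extra letters.

If there are more than $\ln^3n$ extra letters, then $Ee^{\lambda G_y}\le e^{-c\ln^3n}$ by (v). For any other irregular word, Hoeffding's inequality bounds the tilted probability of $|G_y-t_n|\le\ln^3n$ by $e^{-cn^{1/6}}$. Larger values of $G_y$ contribute at most $e^{-\lambda(t_n+\ln^3n)}$. This proves (a).

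Now let $y$ be regular. Consider a source pattern on its support, with letter counts $k_x$ and length $k'$. Given $\tau$, the pattern has probability
$$\frac{\prod_x(n\tau(x))_{k_x}}{(n)_{k'}}, \tag{16}$$
where $(a)_j$ is a falling factorial. The logarithm of its ratio to the i.i.d. probability is
$$\sum_xk_x\frac{\tau(x)-P(x)}{P(x)}-\sum_x\frac{k_x^2}{2nP(x)}+\frac{k'^2}{2n}+o(1).$$
This is always $O(\ln n)$. It equals $\zeta+o(1)$ when $|k_x-\kappa\sqrt nP(x)e^{\lambda g(x)}|\le3n^{1/3}$ for all $x$. The other patterns have tilted probability at most $e^{-cn^{1/6}}$. Hence
$$\Pr\{G_y\ge t\mid\tau\}=(1+o(1))e^\zeta\Pr\{G_y\ge t\}+O\bigl(e^{-\lambda t-cn^{1/6}}\bigr).$$

Condition on the source letters at the extra positions. By Berry–Esseen, every unit interval has tilted probability $O(k^{-1/2})$. For a standard word, $t-k\mu=o(\sqrt k)$, so a sufficiently long fixed interval starting at $t$ has tilted probability at least $ck^{-1/2}$. With (15), these give (b) and (c).

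In the non-lattice case use Stone's local limit theorem [19]. For a sum $S_k$ of $k$ i.i.d. non-lattice variables with mean $\mu$ and variance $v$, and fixed $h>0$, it states that
$$\sqrt{kv}\,\Pr\{a\le S_k<a+h\}=h\,\phi\bigl((a-k\mu)/\sqrt{kv}\bigr)+o(1)$$
uniformly in $a$. Thus the tilted expectation in (15) is at most $(1+o(1))e^{-\lambda t}/(\lambda\sqrt{2\pi vk})$, with asymptotic equality for standard words. ∎

**Lemma 5.** For a codebook of at most $ne^{\lambda t_n}$ regular words, $\mathsf e(\tau)\ge e^{-\Lambda(\tau)}-o(1)$, uniformly over central types.

*Proof.* Fix $\tau$, and hence $T$. Let $X^n$ be uniform of type $\tau$. Let $\mathcal K$ be an independent uniform set of $K=\lceil n^{3/4}\rceil$ positions, and draw an independent multinomial $(K,P)$ count vector.

Change as few letters in $\mathcal K$ as possible, choosing uniformly among the ways to do so, to obtain these counts on $\mathcal K$. Let $H$ be the number of changes and $X'$ the resulting word. Then $X'$ is exchangeable. Given $\mathcal G=(\mathcal K,X_{\mathcal K^c})$, its letters on $\mathcal K$ are i.i.d. with law $P$. Hoeffding's bounds for sampling with and without replacement [20] give
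$$EH=O(n^{3/8}),\qquad Ee^{CH/\sqrt n}=1+o(1).$$

Let $\mathcal E_y$ be the event that $G_y(X')\ge T$ and that $\mathcal K$ contains no extra position of $y$. Put $p_y=\Pr(\mathcal E_y\mid\mathcal G)$. We need three estimates.

First, suppose $X^n$ is covered, and fix its first covering word $y$. Given $X^n$, symmetry shows that each position is changed with probability $O(EH/n)$. The support of $y$ is therefore unchanged with probability $1-O(n^{-1/8})$. Its extra positions avoid $\mathcal K$ with probability $1-o(1)$. Thus
$$\mathsf e(\tau)\ge\Pr\{\text{no }\mathcal E_y\text{ occurs}\}-o(1).$$

Second, changing the type by $H$ letters multiplies (16) by at most $e^{CH/\sqrt n}$. Hence
$$E\sum_yp_y\le(1+o(1))\Lambda(\tau).$$

Third, let $r=Ee^{\lambda g(X)/2}$, which is less than 1. Let $j$ be the number of $y_1$-positions of $y$ in $\mathcal K$, and let $G_y^{\rm out}$ be the part of $G_y$ outside $\mathcal K$. Chernoff's bound gives $p_y^2\le e^{\lambda(G_y^{\rm out}-T)}r^{2j}$. Under the i.i.d. source law, $E[e^{\lambda G_y^{\rm out}}\mid\mathcal K]\le1$. Also $Er^{2j}\le e^{-cn^{1/4}}$ by [20]. Therefore
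$$E\sum_yp_y^2\le ne^{\lambda(t_n-T)}\Pr(\tau)^{-1}e^{-cn^{1/4}}=o(1).$$

Given $\mathcal G$, every $\mathcal E_y$ is increasing in the independent variables $g(X_i')$, $i\in\mathcal K$. Harris's inequality [16] states that decreasing events in independent real variables are positively correlated. Consequently,
$$\Pr\{\text{no }\mathcal E_y\text{ occurs}\mid\mathcal G\}\ge\prod_y(1-p_y)\ge e^{-\sum_yp_y}-\tfrac12\sum_yp_y^2 .$$
The three estimates and Jensen's inequality prove the lemma. ∎

*Completion of the proof.* Up to a constant, $U$ is a sum of the i.i.d. variables $\lambda d_0(X_i)-\kappa n^{-1/2}e^{\lambda g(X_i)}$. These are uniformly bounded and their variances tend to $\lambda^2\sigma^2$, so (10) applies. Direct calculation gives
$$a(U)=\lambda t_n+\frac{\kappa^2\chi}2-\frac{\kappa\beta u}\sigma+\frac{\lambda m_3}{6\sigma^2}(u^2-1)+o(1). \tag{17}$$

Consider integers $M=A_ne^m$ with $m-\lambda t_n$ bounded, and put $\bar\Lambda=e^{m-U}$. Let $\varepsilon_n(M)$ be the least uncovered probability for $M$ words. We record three facts.

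- On high types, $\bar\Lambda\le e^{-c\ln^2n}$. By Chernoff's bound, any $M$ words cover these types with total probability $o(1/n)$.
- On low types, $\bar\Lambda\ge e^{c\ln^2n}$. By Lemma 4(c) with $t=t_n-\ln^2n$, a standard word covers with conditional probability at least $e^{-\lambda t_n+c\ln^2n}$.
- On central types, irregular words cover total probability $o(1/n)$, by Lemma 4(a).

Use the union bound for the converse and the uniform measure on standard words for achievability. Lemma 4 gives
$$E(1-C\bar\Lambda)^+-o(1/n)\le\varepsilon_n(M)\le F_n(M)\le Ee^{-c\bar\Lambda}+o(1/n). \tag{18}$$
Each outer expectation has the form $\Pr\{U\ge m+Z'\}$, with $Z'$ independent, integrable and of fixed law. So (10) proves (12). It also shows that $F_n(C'M^*)\le\theta-n^{-1/2}$ for all sufficiently large constants $C'$.

Next fix $\eta\in(0,1)$ and take $M=M^*$. Delete the irregular words from an optimal codebook, and add $\lceil\eta M^*\rceil$ standard words. On central types, the new codebook satisfies $c\eta\bar\Lambda\le\Lambda\le C\bar\Lambda$. By Lemma 5 and the bound $\mathsf e\ge(1-\Lambda)^+$,
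$$e^{-\Lambda}-\mathsf e(\tau)\le\min\{o(1),\ C\bar\Lambda,\ e^{-c\eta\bar\Lambda}\}. \tag{19}$$
Every unit interval has $U$-probability $O(n^{-1/2})$. Summing over these intervals shows that the right side of (19) has mean $o(n^{-1/2})$. The three facts above and (3) now yield
$$F_n((1+2\eta)M^*)\le\theta+o(n^{-1/2}).$$
Apply (4) with $M'=C'M^*$ and $r'=n^{-1/2}$, and let $\eta\downarrow0$. With Lemma 1, this proves $M^*/M_{\rm rc}\to1$.

Finally, let $d_0(X)$ and $g(X)$ be non-lattice. The constant $c$ in (18) becomes $1+o(1)$. On central types, the regular words of any codebook of size $M$ satisfy $\Lambda\le(1+o(1))\bar\Lambda$. Hence, by Lemma 5,
$$\mathsf e(\tau)\ge e^{-\bar\Lambda}-\min\{o(1),\,2\bar\Lambda,\,e^{-\bar\Lambda}\}.$$
Averaging as for (19) gives
$$\varepsilon_n(M)=Ee^{-\bar\Lambda}+o(n^{-1/2})=\Pr\{U\ge m+Z\}+o(n^{-1/2}).$$

Expansion (11) applies to $U$, although its summands depend on $n$. Its proof needs only uniformly bounded summands, variances bounded away from zero, and characteristic functions uniformly bounded away from modulus 1 on compact sets not containing 0. The last property holds because the summands converge uniformly to the non-lattice variable $\lambda d_0(X)$. Therefore
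$$\varepsilon_n(M)=\theta-\frac{\phi(u)}{\lambda\sigma\sqrt n}\bigl(m+\gamma-a(U)\bigr)+o(n^{-1/2}).$$
It follows that $\ln M^*=\ln A_n+a(U)-\gamma+o(1)$. With (17), this is (13). ∎
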